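# A Short Proof of the Approximation Bounds for Feedback Sets in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Even, Naor, Schieber and Sudan on approximating minimum weight feedback vertex and edge sets in directed graphs. It includes the subset versions, in which only the cycles through $k$ special vertices and edges must be hit. One deterministic polynomial-time procedure rounds a fractional solution of any of the four problems. For nonnegative weights it achieves a factor of $O(\log k\log\log k)$, and hence $O(\log n\log\log n)$ on graphs with $n$ vertices. If every nonzero weight is at least 1, it also achieves $O(\log\tau^*\log\log\tau^*)$, where $\tau^*$ is the fractional optimum. These bounds are known; the contribution is the proof. We show by induction that a graph of volume $W$ needs a feedback set of weight at most $W-W^\theta$, apart from negligible layers, for a suitable $\theta<1$. The analytic part of the usual argument then reduces to the inequality $t^\theta\ge t$ on $[0,1]$.

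## 1 Introduction

Let $G=(V,E)$ be a directed graph with $n$ vertices, and let $X\subseteq V\cup E$ be a set of $k$ *special* elements. A directed cycle is *interesting* if it meets $X$. The SUBSET-FVS problem asks for a minimum weight set of vertices that meets all interesting cycles, and the SUBSET-FES problem asks for such a set of edges. The case $X=V$ gives the feedback vertex set (FVS) and feedback edge set (FES) problems. We write $\tau^*$ for the optimum of the natural linear relaxation.

Leighton and Rao [9] obtained a factor of $O(\log^2 n)$ for feedback edge sets. Seymour [13] proved that the unweighted FVS problem has a solution of size at most
$$\mu(\tau^*)=4\tau^*\ln(4\tau^*)\ln\log_2(4\tau^*)\qquad(\tau^*\ge1).$$
Even, Naor, Schieber and Sudan [5] extended this to weights and to the subset problems. Their main theorem is a polynomial-time approximation within
$$O(\min\{\log\tau^*\log\log\tau^*,\ \log n\log\log n\}).$$
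Since scaling the weights changes $\tau^*$ but not the approximation ratio, the first term presupposes a normalization: nonzero weights are at least 1. A second algorithm in [5] achieves $O(\log^2k)$, which Even, Naor, Rao and Schieber [4] improved to $O(\log k\log\log k)$.

The proofs in [13, 5] build breadth-first layers, delete one layer, and recurse on both sides. Their induction hypothesis is the bound $\mu$ itself, so they need an analytic lemma showing that the decrease in $\mu$ pays for some layer. In [5] the graph is also prepared by bypassing some vertices, expanding others into chains, and truncating the weights. The framework of [4] rests on a similar region growing lemma with nested logarithms.

Two more recent proofs of an $O(\log n\log\log n)$ bound come from directed low-diameter decompositions. Bringmann, Fischer, Haeupler and Latypov [3] decompose the graph into "lopsided expanders" using a logarithmic potential, and then bound the diameter of these expanders scale by scale. Li [10] (see also [11]) uses $O(\log\log n)$ rounds of random ball carving and a separate treatment of heavy vertices. These works also obtain per-edge guarantees and near-linear running times, which we do not pursue.

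We keep Seymour's layers and change the induction hypothesis. Instead of bounding what is deleted by $\mu$, we show that of a total volume $W$, at least $W^\theta$ survives. Suppose that the ball before a layer holds a fraction $p$ of the volume, and the ball including the layer holds a fraction $p'$. If $p'\le p^\theta$, then
$$p^\theta+(1-p')^\theta\ \ge\ p'+(1-p')\ =\ 1,$$
and this is the whole induction step. Such a layer exists because repeating $p\mapsto p^\theta$ soon carries $1/W$ past $1/2$. No integral, decomposition into scales, or logarithmic recurrence is needed. Logarithms enter only when the parameters are substituted at the end.

Several ingredients are borrowed. The layering and the doubly exponential growth behind the $\log\log$ factor are Seymour's. Rounding the fractional solution to integer lengths follows [5]. Allowing each special vertex a free cut of weight $\tau^*/k$ is a form of the seed volume of Garg, Vazirani and Yannakakis [6]. Keeping $n^\theta$ out of $n$ points by induction is the method of metric Ramsey theory [2, 12], which Abraham et al. [1] combine with Seymour's region growing for spanning trees of undirected graphs. For directed graphs, survival bounds of this form follow from the randomized decompositions of Haeupler, Hladík, Wang and Zhang [8], through a much longer analysis.

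The paper proves the following.

1. All four problems can be approximated in deterministic polynomial time within $O(\log k\log\log k)$, and hence within $O(\log n\log\log n)$ and $O(\log^2k)$, for arbitrary nonnegative rational weights (§3).
2. If every nonzero weight is at least 1, the same procedure achieves $O(\log\tau^*\log\log\tau^*)$ (§3).
3. Under that normalization, and for $\tau^*\ge1$, other parameters give a feedback set of weight at most $\mu(\tau^*)$, with Seymour's exact constant. Polynomial time is not claimed for this constant (§4).
4. Multi-cuts in the circular networks of [5] with $k$ source-sink pairs can be approximated within $O(\log k\log\log k)$ (§4).

Logarithms inside $O(\cdot)$ are read as being at least 1. The only outside result we use is that the linear relaxation can be solved in polynomial time. We do not revisit the combinatorial algorithm given in [5] for solving it approximately.

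## 2 The problems and their reduction to one

Weights $w$ are nonnegative rationals. We assume that some interesting cycle exists. We also assume $k\le n+n^2$, which can be arranged by merging parallel special edges and adding their weights.

A *fractional solution* assigns a rational $x\ge0$ to each vertex (for the edge problems, to each edge) so that the values on every interesting cycle sum to at least 1. Its *cost* is $\tau=\sum wx$. The minimum cost $\tau^*$ is a lower bound on the weight of every feedback set. A violated constraint can be found by computing a shortest cycle through each special element, so the ellipsoid method [7] finds an optimal fractional solution in polynomial time.

Our procedure deletes only elements with $x>0$. This allows one reduction to cover all four problems. Subdivide each edge by a new vertex, which is special if the edge was. In an edge problem, the new vertex inherits $w$ and $x$ from its edge, and the old vertices get $w=x=0$. In a vertex problem, the new vertices get $w=x=0$. Interesting cycles, feedback sets inside the support of $x$, and the values $k$ and $\tau$ are all preserved.

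It therefore suffices to round a fractional solution of SUBSET-FVS with $X\subseteq V$. We denote the number of vertices of this instance by $N$. Note that $N\ge2$.

## 3 Approximating the weighted SUBSET-FVS problem

### 3.1 Overview

The idea is easiest to see in the unweighted case. The following proposition is not needed later.

**Proposition 1.** *Let $h\ge1$ be an integer and let $0<\theta<1$. If $G$ has $n$ vertices, every directed cycle has at least $2h+2$ vertices, and $n^{\theta^h}\le2$, then some set of at least $n^\theta$ vertices induces an acyclic graph.*

*Proof.* We use induction on $n$. If there is no edge, keep all the vertices. Otherwise take an edge $t\to s$. No vertex is both within $h$ steps from $s$ and within $h$ steps to $t$. Reversing all edges and exchanging $s$ and $t$ if necessary, we may assume $p_h\le1/2$, where $p_i$ is the fraction of the vertices within $i$ steps from $s$.

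Since $p_0=1/n$, we have $p_h\le p_0^{\theta^h}$. Hence $p_i\le p_{i-1}^\theta$ for some $1\le i\le h$. Delete the vertices at distance exactly $i$ from $s$. No edge leads from the nearer side to the farther side, so induction on the two sides keeps at least $n^\theta\big(p_{i-1}^\theta+(1-p_i)^\theta\big)\ge n^\theta$ vertices. ∎

For $W\ge1$, the inequality $1-e^{-z}\le z$ gives
$$W-W^\theta\le(1-\theta)\,W\ln W.\tag{1}$$
For $n\ge3$ we may take $\theta=(\log_2n)^{-1/h}$, and Proposition 1 then deletes at most $(n/h)\ln n\,\ln\log_2n$ vertices. The general case runs the same argument with volumes in place of cardinalities.

### 3.2 The layers

In this subsection and the next, fix an integer $h\ge1$, a real $0<\theta<1$, and integer *lengths* $\ell(v)\ge0$ such that every interesting cycle has total length at least $4h$. The *volume* of a set $U\subseteq V$ is
$$\operatorname{vol}(U)=\sum_{v\in U}w(v)\ell(v).$$

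Let $s\in U$ be special. For $v\in U$, let $d(v)$ be the minimum of $\ell(v_1)+\dots+\ell(v_j)$ over all walks $s\to v_1\to\dots\to v_j=v$ in $G[U]$ with $j\ge1$. If there is no such walk, let $d(v)=\infty$. Then $d(v)\ge\ell(v)$. Also $d(s)\ge4h$, because a closed walk through $s$ contains a cycle through $s$.

For $1\le i\le4h$, partition $U$ into
$$A_i=\{v: d(v)<i\},\qquad S_i=\{v: d(v)-\ell(v)<i\le d(v)\},\qquad B_i=\{v: i\le d(v)-\ell(v)\}.$$
We call $S_i$ the $i$th *layer*. Layers may overlap, and a vertex of length zero is in no layer. Put $a_0=0$ and $a_i=w(S_1)+\dots+w(S_i)$.

**Lemma 2.** *For every $1\le i\le 4h$:*

*(i) $s\notin A_i$, and every cycle of $G[U]$ that avoids $S_i$ lies in $A_i$ or in $B_i-\{s\}$.*

*(ii) $\operatorname{vol}(A_i)\le a_{i-1}$ and $\operatorname{vol}(B_i)\le\operatorname{vol}(U)-a_i$.*

*Proof.* (i) We have $s\notin A_i$ because $d(s)\ge4h$. If $u\to v$ is an edge of $G[U]$ with $u\in A_i\cup\{s\}$, then $d(v)-\ell(v)<i$, so $v\notin B_i$. Thus a cycle that avoids $S_i$ and meets $A_i\cup\{s\}$ lies entirely in $A_i$.

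(ii) Every vertex $v$ is in at most $\ell(v)$ layers. A vertex $v\in A_i$ is in exactly $\ell(v)$ of the layers $S_1,\dots,S_{i-1}$, so $\operatorname{vol}(A_i)\le a_{i-1}$. A vertex of $B_i$ is in none of $S_1,\dots,S_i$, so $a_i\le\operatorname{vol}(U-B_i)$. ∎

The next lemma chooses the layer to delete.

**Lemma 3.** *Let $0\le a_0<a_1<\dots<a_{4h}\le W$, where consecutive terms differ by at least $1/h$ and $W^{\theta^h}\le2$. Then for some $1\le i\le 4h$, the numbers $a=a_{i-1}$ and $b=W-a_i$ satisfy*
$$a\ge1,\qquad b\ge1,\qquad a^\theta+b^\theta\ge W^\theta .$$

*Proof.* Replacing each $a_j$ by $W-a_{4h-j}$ preserves the hypotheses and exchanges the roles of $a$ and $b$. We may therefore assume $a_{2h}\le W/2$.

Put $p_j=a_j/W$. Since $a_h\ge1$, we have $p_h\ge1/W$. If $p_i>p_{i-1}^\theta$ held for all $h<i\le2h$, then $p_{2h}>W^{-\theta^h}\ge1/2$, a contradiction. So $p_i\le p_{i-1}^\theta$ for some $h<i\le2h$, and
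$$\frac{a^\theta+b^\theta}{W^\theta}=p_{i-1}^\theta+(1-p_i)^\theta\ge p_i+(1-p_i)=1 .$$
Finally, $a\ge a_h\ge1$ and $b\ge W/2\ge a_h\ge1$. ∎

### 3.3 The algorithm

Call a layer *light* if its weight is less than $1/h$. The procedure in Figure 1 receives a set $U$ and an upper bound $W$ on its volume.

```
feedback(U, W)
    if U contains no special vertex then return ∅
    Choose a special s in U, and build the layers S_1, ..., S_4h of G[U].
    if some layer S_i is light then
        return S_i ∪ feedback(U − S_i − {s}, W)
    Take i, a, b from Lemma 3.
    return S_i ∪ feedback(A_i, a) ∪ feedback(B_i − {s}, b)
```

**Fig. 1.** The rounding procedure.

**Theorem 4.** *Suppose that $W\ge1$, $\operatorname{vol}(U)\le W$ and $W^{\theta^h}\le2$. Then feedback$(U,W)$ returns a set of vertices of positive length that meets every interesting cycle of $G[U]$. This set is the union of at most $|X\cap U|$ light layers and a set of weight at most $W-W^\theta$.*

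*Proof.* We use induction on $|X\cap U|$. If this number is zero, the claim holds because $W-W^\theta\ge0$.

Otherwise, by Lemma 2(i), the sets passed to the recursive calls are disjoint and omit $s$, and every cycle that avoids $S_i$ lies in one of them. Provided the calls satisfy the hypotheses, induction gives feasibility and the bound on the number of light layers.

If $S_i$ is light, the single call satisfies the hypotheses with the same $W$, and we are done.

If no layer is light, Lemma 3 applies, since $a_{4h}\le\operatorname{vol}(U)\le W$ by Lemma 2(ii). We have $1\le a,b\le W$, and Lemma 2(ii) gives $\operatorname{vol}(A_i)\le a$ and $\operatorname{vol}(B_i)\le b$. So both calls satisfy the hypotheses. Since $w(S_i)=W-a-b$, the weight returned, apart from light layers, is at most
$$(W-a-b)+(a-a^\theta)+(b-b^\theta)=W-a^\theta-b^\theta\le W-W^\theta .\qquad∎$$

### 3.4 Approximation bounds and running time

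For $m\ge1$, define
$$\Lambda(m)=5\ln(5m)\,\lceil\log_2\log_2(5m)\rceil=O(\log m\log\log m).$$

**Theorem 5.** *Given an instance of any of the four problems with nonnegative rational weights, and a fractional solution $x$ of cost $\tau$, one can find in deterministic polynomial time a feedback set inside the support of $x$ whose weight is at most*

*(i) $(\Lambda(k)+1)\,\tau$, and also at most*

*(ii) $\Lambda(\max\{\tau,1\})\,\tau$, provided that every nonzero weight is at least 1.*

*Proof.* Apply the reduction of §2. If $\tau=0$, return the support of $x$. Otherwise, let $m=k$ for (i) and $m=\max\{\tau,1\}$ for (ii). To obtain both bounds, we run the procedure twice and keep the lighter output. Set
$$W=5m,\qquad L=\lceil\log_2\log_2W\rceil,\qquad h=NL,\qquad\theta=1-\frac1N,\qquad\ell(v)=\lfloor5h\,x(v)\rfloor ,$$
and divide all weights by $h\tau/m$. The assumptions of §3.2 and Theorem 4 hold:

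- Every interesting cycle has length at least $5h-N\ge4h$.
- The cost of $x$ is now $m/h$, so $\operatorname{vol}(V)\le5h\cdot m/h=W$.
- We have $\theta^h\le e^{-L}\le1/\log_2W$, so $W^{\theta^h}\le2$.

Run feedback$(V,W)$. Its output has only vertices of positive length, so it lies in the support of $x$. By Theorem 4 and (1), its weight apart from light layers is, in the original units, at most
$$\frac{h\tau}{m}\cdot\frac{W\ln W}{N}=5\tau L\ln W=\Lambda(m)\,\tau .$$
There are at most $k$ light layers, each of original weight less than $\tau/m$. In case (i) they add at most $\tau$. In case (ii) each weighs less than 1, and hence weighs 0.

For the running time, each special vertex is chosen as $s$ at most once. Each choice requires one shortest path computation and the weights of $4h$ layers. The proof of Lemma 3 finds $i$ with at most $h$ tests of the form $p_i^{\,N}\le p_{i-1}^{\,N-1}$, which are comparisons of rationals. Every volume bound passed to a call lies in $[1,5m]$ and is an integer combination of $5m$ and the scaled weights. All numbers therefore have polynomial length. ∎

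Taking $x$ optimal and using $k\le n+n^2$ proves items 1 and 2 of the introduction, and with them the main theorem of [5]. Any fractional solution of cost $O(\tau^*)$ gives the same asymptotic bounds.

## 4 Seymour's constant and multi-cuts in circular networks

The constant 5 in Theorem 5 comes from rounding the lengths. Without that rounding, Theorem 4 gives exactly the function $\mu$.

**Corollary 6.** *Suppose that every nonzero weight is at least 1. If one of the four problems has a fractional solution $x$ of cost $\tau\ge1$, then it has a feedback set of weight at most $\mu(\tau)$.*

*Proof.* Apply the reduction of §2, and let $h$ be a common denominator of the values of $x$. Put $\ell=4hx$, $W=4\tau$ and $\theta=(\log_2W)^{-1/h}$, and divide all weights by $h$. Then interesting cycles have length at least $4h$, $\operatorname{vol}(V)=W$, and $W^{\theta^h}=2$.

Light layers have original weight less than 1, and hence 0. Since $1-\theta\le-\ln\theta$, Theorem 4 and (1) bound the original weight of the output by
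$$h(1-\theta)W\ln W\le W\ln W\,\ln\log_2W=\mu(\tau).\qquad∎$$

In a graph of girth at least $g$, the choice $x\equiv1/g$ and $h=g$ gives the bound $\mu(w(V)/g)$ of [5, Theorem 3].

A *circular network* has $k$ source-sink pairs $(s_j,t_j)$ and, for each pair, an edge $t_j\to s_j$ of infinite capacity. A *multi-cut* is a set of edges that meets every path from $s_j$ to $t_j$, for all $j$. A fractional multi-cut gives each such path total value at least 1.

**Corollary 7.** *Given a fractional multi-cut of finite cost $\tau$ in a circular network, one can find in polynomial time a multi-cut of capacity at most $(\Lambda(k)+1)\tau$.*

*Proof.* Declare the edges $t_j\to s_j$ special. An interesting cycle is a path from some $s_j$ to $t_j$, closed by the edge $t_j\to s_j$. So the fractional multi-cut is a fractional solution of SUBSET-FES. It vanishes on all edges of infinite capacity, so we may give these edges weight 0. The set found by Theorem 5(i) avoids them, and therefore meets every path from $s_j$ to $t_j$. ∎
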